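# Sampling Edge Covers and Matchings of a Given Size in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cover is a set of edges that touches every vertex. We study the Markov chain on edge covers of a fixed size that inserts a random edge and then deletes a random redundant one. On graphs of bounded degree it mixes in $O(n\log n)$ steps, provided the size is at least $1+\varepsilon$ times the minimum, for a fixed $\varepsilon>0$. On these graphs the same bound holds for the down-up walk on matchings and $b$-matchings of size at most $1-\varepsilon$ times the maximum. For matchings this is the bound conjectured by Jain, Perkins, Sah, and Sawhney. We also show that the bound fails for the variant of the walk that proposes an arbitrary edge and rejects illegal moves. The proof gives a general way of transferring a log-Sobolev inequality from the Glauber dynamics to a chain with a fixed size.

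## 1 Introduction

An edge cover of an $n$-vertex graph is a set of edges that leaves no vertex uncovered. It has at least $n/2$ edges, with equality exactly for perfect matchings. Prescribing the size of the cover therefore gives a scale of sampling problems, running from typical edge covers down to perfect matchings. We ask how far down this scale a simple local Markov chain keeps its optimal speed.

Much is known when the size is not prescribed. Bezáková and Rummler [1], motivated by the connection with matchings, proved rapid mixing of the Glauber dynamics on edge covers for degrees at most three. Lin, Liu, and Lu [14] gave a deterministic approximation scheme for all graphs, and Huang, Lu, and Zhang [9] constructed canonical paths for further degree constraints. Chen and Gu [5] obtained $O(n\log n)$ mixing for all $b$-matchings and $b$-edge covers in bounded-degree graphs. For recent progress on unbounded degrees see [4,15]. At the other end of the scale, perfect matchings of general graphs can now be approximately counted in polynomial time [16], by a much more elaborate algorithm.

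For a prescribed size the natural chain is the *down-up walk*, which exchanges one element at a time. Jain, Perkins, Sah, and Sawhney [12] sampled matchings of a given size by other means. They conjectured that the down-up walk mixes in $O(n\log n)$ steps if the degrees are bounded and the size is at most $1-\varepsilon$ times the maximum. Jain and Mizgerd [11] proved a polynomial bound using flows, and they exhibited obstacles to a proof by spectral independence. Optimal bounds are known for independent sets below a critical density, by Jain, Michelen, Pham, and Vuong [10], and for Kawasaki dynamics on lattices under a mixing condition [3]. These proofs rely on sharp local limit estimates.

Two difficulties arise when the size is fixed. First, the constraint couples all the edges, and fixing some of them can leave a perfect matching problem on the rest. Second, even far from the extreme size there are *jammed* states, such as minimal edge covers, where only moves between adjacent edges are possible.

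We deal with jammed states by a canonical flow along short alternating trails. For the other states we never condition on edges. Instead, we view a state as a random subset of a slightly larger configuration of unrestricted size. A Glauber move of the larger configuration then becomes a single exchange in the smaller one. The fugacity of the Glauber dynamics is chosen according to the number of edges that can be added to the state. This yields a transfer theorem for hereditary set families (Theorem 4), which needs no local limit theorem.

Our main results follow. Here $\tau(\delta)$ is the mixing time for error $\delta\in(0,1)$.

**Theorem 1.** *Fix $\Delta$ and $\varepsilon\in(0,1)$. Let $G=(V,E)$ have $n$ vertices, all of degree between $1$ and $\Delta$, and let $\rho$ be the minimum size of an edge cover. Let $(1+\varepsilon)\rho\le s<|E|$. Consider the chain on edge covers of size $s$ that inserts a uniformly random absent edge, and then deletes an edge chosen uniformly among those whose deletion leaves a cover. Its stationary distribution is uniform and*
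$$\tau(\delta)=O_{\Delta,\varepsilon}(n\log(n/\delta)).$$

By complementation, this is a special case of the next theorem.

**Theorem 2.** *Fix $\Delta$ and $\varepsilon\in(0,1)$. Let $G$ have degrees at most $\Delta$, let $b$ be any vertex capacities, and let $\nu$ be the maximum size of a $b$-matching. For $1\le k\le(1-\varepsilon)\nu$, the down-up walk of Section 3.1 on $b$-matchings of size $k$ satisfies*
$$\tau(\delta)=O_{\Delta,\varepsilon}(k\log(2k/\delta)).$$

The order $n\log n$ is best possible, since a graph of disjoint edges gives the Bernoulli–Laplace chain [7]. Some slack in the size is needed: for $k=\nu$ the walk is already reducible on the matchings of a 4-cycle.

Our walk chooses the new edge among the legal ones. The name "down-up walk" is also used for a *rejection variant*. It picks an edge of the current state and an edge of the graph uniformly, and exchanges them if the result is a state. The distinction matters, and Theorems 2 and 3 together settle the conjecture of [12] under either reading.

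**Theorem 3.** *For every fixed integer $L\ge2$ there are arbitrarily large graphs of maximum degree two on which the rejection variant, for matchings of size $k=\frac{L}{L+1}\nu$, has $\tau(1/2)=\Omega(n^{2-1/L})$.*

## 2 Preliminaries

**Problem definition.** Graphs are finite and simple. Given $b:V\to\{0,1,2,\dots\}$, a **$b$-matching** is a set $F\subseteq E$ with $\deg_F(v)\le b(v)$ for all $v$. A vertex is **saturated** if equality holds. Edge covers are the complements of $b$-matchings with $b(v)=\deg_G(v)-1$.

More generally, let $\Omega$ be a **hereditary** family of subsets of an $m$-element set, that is, a family closed under taking subsets. Let $\Omega_k$ consist of its members of size $k$, and let $\pi$ be uniform on $\Omega_k$. An element $e\notin S$ is **free** for $S\in\Omega$ if $S+e\in\Omega$. We write $A(S)$ for the set of free elements and $a(S)=|A(S)|$. Enlarging $S$ can only shrink $A(S)$. For $b$-matchings, adding $e$ affects only $e$ and the edges adjacent to it, so
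$$a(S+e)\ge a(S)-2\Delta. \tag{1}$$
For a **fugacity** $\lambda>0$, let $\mu_\lambda(X)=\lambda^{|X|}/Z(\lambda)$ be the Gibbs distribution on all of $\Omega$.

**Markov chain Monte Carlo.** The **mixing time** $\tau(\delta)$ is the least number of steps after which the chain is within total variation distance $\delta$ of stationarity, from every starting state.

For a distribution $\sigma$ we write $\sigma(f)$ for the expectation of $f$. The **entropy** of $f\ge0$ is $\mathrm{Ent}_\sigma(f)=\sigma(f\log(f/\sigma(f)))$. It is subadditive in $f$, and it obeys the chain rule
$$\mathrm{Ent}(f)=\mathrm{Ent}(\mathbb E[f\mid X])+\mathbb E\,\mathrm{Ent}(f\mid X).$$
Write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. We use the elementary inequalities
$$\mathrm{Ent}_\sigma(f)\ge \mathrm{Var}_\sigma(\sqrt f),\qquad \mathrm{Ent}_\sigma(f)\ge\sigma(f)\log\frac1{\sigma(f\ne0)}, \tag{2}$$
$$\sigma\big(f\log_+(f/\sigma(f))\big)\le \mathrm{Ent}_\sigma(f)+\sigma(f), \tag{3}$$
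and the lemma of Rothaus [17]:
$$\mathrm{Ent}_\sigma(g^2)\le \mathrm{Ent}_\sigma\big((g-\sigma(g))^2\big)+2\,\mathrm{Var}_\sigma(g). \tag{4}$$

**Two known log-Sobolev inequalities.** The first concerns the Glauber dynamics [5,6]. For every $\Delta$ and every compact interval $I\subset(0,\infty)$ there is a constant $K'$ with the following property. For the $b$-matchings of any graph with degrees at most $\Delta$, all $\lambda\in I$, and all $H:\Omega\to\mathbb R$,
$$\mathrm{Ent}_{\mu_\lambda}(H^2)\le K'\sum_{X\in\Omega}\mu_\lambda(X)\sum_{e\in X}\big(H(X)-H(X-e)\big)^2. \tag{5}$$
Indeed, Chen and Gu [5, Theorem 13] prove spectral independence with constant $2((1+\lambda)^\Delta-1)$, and all nonzero conditional marginals are bounded below in terms of $\Delta$ and $I$. The theorem of Chen, Liu, and Vigoda [6] then gives approximate tensorization of entropy. It applies here, as in [5], because $\mu_\lambda$ is a Markov random field on the line graph. The two-point log-Sobolev inequality turns tensorization into (5).

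The second is due to Lee and Yau [13]. If $F$ is a uniform $k$-subset of a set $X$, then for an absolute constant $C$ and all $g$,
$$\mathrm{Ent}(g^2)\le \frac{C\log|X|}{|X|}\;\mathbb E\sum_{e\in F}\sum_{e'\in X\setminus F}\big(g(F)-g(F-e+e')\big)^2. \tag{6}$$

## 3 Results

### 3.1 A Markov Chain on Sets of a Given Size

From a state $F\in\Omega_k$, the **down-up walk** moves as follows.

1. Delete a uniformly random element of $F$, obtaining $S$.
2. Choose $e\in A(S)$ uniformly at random and move to $S+e$.

Two states are **neighbors** if they share exactly $k-1$ elements. The transition probability between neighbors $F,F'$ is $1/(k\,a(F\cap F'))$. The chain is thus symmetric and $\pi$ is stationary. It is aperiodic because the deleted element can be put back.

We work with $k$ times its Dirichlet form,
$$\mathcal D(g)=\frac1{|\Omega_k|}\sum_{\{F,F'\}}\frac{(g(F)-g(F'))^2}{a(F\cap F')}=\frac1{|\Omega_k|}\sum_{S\in\Omega_{k-1}}\sum_{e\in A(S)}\big(g(S+e)-\bar g(S)\big)^2. \tag{7}$$
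The first sum runs over pairs of neighbors, and $\bar g(S)$ is the average of $g(S+e)$ over $e\in A(S)$.

**Lemma 1.** *If $\mathrm{Ent}_\pi(g^2)\le C\,\mathcal D(g)$ for all $g$, then $\tau(\delta)\le\lceil Ck\log(m/\delta^2)\rceil$.*

*Proof.* Let $f$ be the density of the current distribution with respect to $\pi$. Let $F\sim\pi$, and obtain $S$ from $F$ by step 1. The density after step 1 is $\mathbb E[f\mid S]$. By the chain rule and (2), this step lowers the entropy by at least
$$\mathbb E\,\mathrm{Var}(\sqrt f\mid S)=\mathcal D(\sqrt f)/k\ge \mathrm{Ent}_\pi(f)/(Ck).$$
Step 2 does not increase the entropy. The initial entropy is at most $\log|\Omega_k|\le m$, and Pinsker's inequality gives the claim. $\square$

The following theorem supplies the hypothesis of Lemma 1.

**Theorem 4.** *For all $K,K'\ge1$ there are $C$ and $m_0$ with the following property. Let $\Omega$ be a hereditary family on $m\ge m_0$ elements, let $k\ge m/K$ with $\Omega_k\neq\emptyset$, and let $0<\lambda_*\le K$. Call $F\in\Omega_k$ jammed if $\lambda_*a(F)\le k$. Suppose that*

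- *(a) $a(S+e)\ge a(S)-K$ for all $S\in\Omega$ and $e\in A(S)$;*
- *(b) inequality (5) holds for all $\lambda\in I:=[\frac1{2K},\lambda_*+\frac1K]$;*
- *(c) $m\,\pi(g^2)\le K\,\mathcal D(g)$ for every $g$ supported on jammed states.*

*Then $\mathrm{Ent}_\pi(g^2)\le C\,\mathcal D(g)$ for all $g:\Omega_k\to\mathbb R$.*

Condition (c) cannot be omitted. The independent sets of $N$ disjoint copies of $K_{2,3}$ satisfy (a) and (b), but for $k=2N$ the walk never leaves the union of the small sides.

We verify (c) for $b$-matchings in Section 3.2 and prove Theorem 4 in Section 3.3.

### 3.2 Canonical Flow out of the Jammed States

In this subsection $\Omega$ is the family of $b$-matchings of a graph with $m$ edges and degrees at most $\Delta$.

**Trail decomposition.** An **augmenting trail** for $F\in\Omega_k$ is a walk with distinct edges $e_0,f_1,e_1,\dots,f_\ell,e_\ell$ such that $f_i\in F$, $e_i\notin F$, and exchanging all the $f_i$ for all the $e_i$ gives a $b$-matching. The first vertex of such a trail is unsaturated in $F$.

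Every $F\in\Omega_k$ has at least $\nu-k$ edge-disjoint augmenting trails. To see this, take a maximum $b$-matching $M$. At each vertex, pair as many edges of $F\setminus M$ with edges of $M\setminus F$ as possible. The pairs split the symmetric difference $F\oplus M$ into alternating trails, and at least $\nu-k$ of these begin and end with an unpaired edge of $M$. A vertex $v$ with $t\ge1$ unpaired edges of $M$ has $\deg_F(v)\le b(v)-t$, so these trails are augmenting.

**Processing a trail.** For $0\le i\le\ell$ let
$$F_i=(F\setminus\{f_1,\dots,f_i\})\cup\{e_0,\dots,e_{i-1}\}.$$
Only the first vertex of the trail can have a larger degree in $F_i$ than in $F$, and only by one. Hence $F_i\in\Omega_k$. Consecutive states differ by an exchange of two adjacent edges, which we call a **slide**. The edge $e_\ell$ is free for the final state $F_\ell$.

We send flow along short trails only. Their abundance is an observation going back to Hopcroft and Karp [8], and short augmenting paths are also used in the flow of [11].

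**Lemma 2.** *For every $\Delta$ and $\gamma>0$ there is $C_0$ such that, if $1\le k\le\nu-\gamma m$, then for all $g$,*
$$m\,\pi(g^2)\le C_0\big(\pi(a g^2)+\mathcal D(g)\big).$$

*Proof.* Let $L=2/\gamma$. Fewer than $\gamma m/2$ edge-disjoint trails can have more than $L$ edges each. So for every $F$ we can select at least $\gamma m/2$ augmenting trails with at most $L$ edges, each with a fixed direction. For each of them,
$$g(F)^2\le 2g(F_\ell)^2+2L\sum_{i=1}^{\ell}\big(g(F_i)-g(F_{i-1})\big)^2.$$

Let $B=B(\Delta,\gamma)$ bound the number of directed trails with at most $L$ edges through a given edge. The trail, the index $i$, and the state $F_i$ together determine $F$. Therefore a given slide is used by at most $2LB$ selected pairs ($F$, trail). A given state $F'$ is the final state of at most $B\,a(F')$ pairs, since the last edge of the trail is free for it. Summing over all selected pairs gives
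$$\frac{\gamma m}{2}\sum_Fg(F)^2\le 2B\sum_F a(F)g(F)^2+4L^2B\sum_{\text{slides }\{F,F'\}}(g(F)-g(F'))^2.$$

For a slide with $S=F\cap F'$, the summand is at most $2(g(F)-\bar g(S))^2+2(g(F')-\bar g(S))^2$. Each edge is adjacent to fewer than $2\Delta$ others. By (7), the last sum is therefore at most $4\Delta|\Omega_k|\mathcal D(g)$. $\square$

The next lemma is needed only for small graphs.

**Lemma 3.** *If $1\le k<\nu$, the walk is irreducible.*

*Proof.* Suppose not. Among pairs $F,F'$ in different communicating classes, choose one with $|F\oplus F'|$ minimum. Subject to this, let $F$ have an augmenting trail $e_0,f_1,\dots,e_\ell$ with $\ell$ minimum.

Suppose $e'=uv\in F'\setminus F$ and $v$ is unsaturated in $F$. If $u$ is saturated in $F$, there is an edge $e\in F\setminus F'$ at $u$. Otherwise take any $e\in F\setminus F'$. In both cases $F-e+e'$ is a state closer to $F'$, a contradiction. The same argument applies with $F$ and $F'$ interchanged. It follows that every vertex touched by $F\oplus F'$ is saturated in both states. In particular the two states have equal degrees, and $e_0\notin F'$.

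Let $u$ be the second vertex of the trail. If $\ell=0$, or if $u$ is touched by $F\oplus F'$, choose $f\in F\setminus F'$ and $f'\in F'\setminus F$, both incident to $u$ in the latter case. Then $F-f+e_0$ and $F'-f'+e_0$ form a closer pair. Otherwise $f_1\in F\cap F'$, and replacing $f_1$ by $e_0$ in both states shortens the trail. Each outcome contradicts our choice. $\square$

### 3.3 Analyzing the Entropy

We now prove Theorem 4. Let $r=\lceil\sqrt m\,\rceil$, so that $m\le r^2\le4m$. The letters $c,C$ denote positive constants that depend only on $K,K'$ and may change from line to line. A subscript indicates dependence on a further parameter. We assume that $m$ is large in terms of all these parameters, which are eventually chosen in terms of $K,K'$.

**The enlarged configuration.** For $\lambda\in I$ and $F\in\Omega_k$ put
$$u(F)=\frac{\lambda a(F)}k,\qquad q=\frac{\lambda^k}{Z(\lambda)},\qquad \kappa=\kappa(\lambda)=q\,r\,|\Omega_k|.$$
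Draw $X\sim\mu_\lambda$ and let $j=|X|-k$. If $j\ge0$, draw a uniform $k$-subset $F$ of $X$. Let $Q$ be the resulting distribution. Functions of $F$ are taken to be zero when $j<0$. We write $Q(F,j)$ for the probability of given values of $F$ and $j$.

**Lemma 4.** *Let $\lambda\in I$.*

*(i) For all $j\ge0$ we have $Q(F,j)\le q\,u(F)^j$. If $u(F)\ge1/2$ and $j\le3r$, then also $Q(F,j)\ge c\,q\,u(F)^j$.*

*(ii) We have $\kappa\cdot\pi(1+r|u-1|)\le C$.*

*Proof.* Let $n_j(S)$ be the number of ordered sequences of $j$ elements that can be added to $S$. Then
$$Q(F,j)=\frac{q\lambda^j\,n_j(F)}{(k+1)\cdots(k+j)},$$
and $n_j(F)\le a(F)^j$ gives the upper bound. If $u(F)\ge1/2$, then $a(F)\ge cm$. For $j\le 3r$, condition (a) gives $n_j(F)\ge(a(F)-Kj)^j$, and so
$$Q(F,j)\ge q\,u(F)^j\,(1-Kj/a(F))^j(1+j/k)^{-j}\ge c\,q\,u(F)^j.$$
This proves (i).

For (ii), a state with $u(F)\ge1$ satisfies
$$\sum_{j=r}^{2r}Q(F,j)\ge c\,q\,r\,u(F)^r\ge c\,q\,r\,\big(1+r(u(F)-1)\big).$$
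The left sides sum to at most one, which bounds the contribution of these states.

For states with $u(F)<1$ we go downward. For $r\le j\le2r$, divide the mass $\mu_\lambda(S)$ of each $S\in\Omega_{k-j}$ equally among the members of $\Omega_k$ containing it, if there are any. If $S\subseteq F$, their number is at most $(a(F)+Kj)^j/j!$. Put $v=\max(u(F),1/2)$. From level $k-j$, the state $F$ receives at least
$$q\left(\frac{k-j}{\lambda a(F)+\lambda Kj}\right)^j\ge c\,q\,v^{-j}\ge c\,q\,\big(1+r(1-u(F))/2\big).$$
The total mass distributed is at most one. Summing over $F$ and $j$ completes the proof. $\square$

**Lifting a function.** For $\varphi:\Omega\to[0,1]$ define
$$|\nabla\varphi|^2(X)=\sum_{e\in A(X)}(\varphi(X+e)-\varphi(X))^2.$$
It will be important that the second constant in the next lemma does not depend on $T$.

**Lemma 5.** *Let $\lambda\in I$ and $T\ge1$. Let $g:\Omega_k\to\mathbb R$, let $\varphi:\Omega\to[0,1]$ vanish when $|X|\le k$, and put $h(F,X)=\varphi(X)g(F)$. Suppose that $h(F,X)\neq0$ implies $j\le Tr$ and $u(F)\le1+T/r$. Then*
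$$\mathrm{Ent}_Q(h^2)\le C_T\,\kappa\,\mathcal D(g)+C\,Q\big(g(F)^2|\nabla\varphi|^2(X)\big).$$

*Proof.* Let $w(X)=\mathbb E[g(F)^2\mid X]^{1/2}$ and $H=\varphi w$. Call $X$ *active* if $H(X)\ne0$. For $j\ge1$ define
$$\Gamma(X)=\frac1j\,\mathbb E\Big[\sum_{e\in F}\sum_{e'\in X\setminus F}(g(F)-g(F-e+e'))^2\;\Big|\;X\Big].$$
The chain rule gives
$$\mathrm{Ent}_Q(h^2)=\mathrm{Ent}_{\mu_\lambda}(H^2)+\mathbb E\,\mathrm{Ent}(h^2\mid X).$$
The conditional entropy vanishes unless $X$ is active. In that case (6) bounds it by $C(j\log m/k)\Gamma(X)\le C_T\Gamma(X)$.

We bound the first term by (5), in which only sets with $|X|>k$ contribute. Fix such a set and $e\in X$. Take a uniform $k$-subset $F$ of $X$, and if $e\in F$, replace $e$ by a uniform element of $X\setminus F$. By symmetry, the result is a uniform $k$-subset of $X-e$. The triangle inequality in $L^2$, applied to this coupling and summed over $e$, gives
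$$\sum_{e\in X}(w(X)-w(X-e))^2\le\Gamma(X).$$
Now write
$$H(X)-H(X-e)=\varphi(X)\big(w(X)-w(X-e)\big)+\big(\varphi(X)-\varphi(X-e)\big)w(X-e).$$
The first summand vanishes unless $X$ is active, because $w(X)=0$ implies $w(X-e)=0$. For the second we use $\mu_\lambda(X)=\lambda\mu_\lambda(X-e)$. Altogether,
$$\mathrm{Ent}_Q(h^2)\le C_T\sum_{X\text{ active}}\mu_\lambda(X)\Gamma(X)+C\,Q\big(g(F)^2|\nabla\varphi|^2(X)\big).$$

It remains to bound the sum. Some $k$-subset of an active $X$ has $u\le1+T/r$. By (a), the values of $a$ on two $k$-subsets of $X$ differ by at most $KTr$. So all of them have $u\le1+C_T/r$.

Fix $F,e,e'$ occurring in the sum. At most $a(F)^{j-1}/(j-1)!$ sets in $\Omega_{k+j}$ contain $F+e'$. Hence the coefficient of $(g(F)-g(F-e+e'))^2$ is at most
$$\sum_{1\le j\le Tr}\frac{a(F)^{j-1}}{(j-1)!}\cdot\frac{q\lambda^j}{j\binom{k+j}{j}}\le\frac{q\lambda}k\sum_{1\le j\le Tr}u(F)^{j-1}\le\frac{C_T\,q\,r}m.$$
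Since $a\le m$, formula (7) bounds the sum by $C_T\kappa\mathcal D(g)$. $\square$

**Lemma 6.** *Let $\lambda\in I$ and $T\ge2$. If $\pi(g^2)=1$ and $g$ is supported on $\{|u-1|\le T/r\}$, then both $\mathrm{Ent}_\pi(g^2)$ and $\log(1/\kappa)$ are at most $C_T(\mathcal D(g)+1)$.*

*Proof.* Apply Lemma 5 with $\varphi(X)=(1-|j-r|/r)_+$. Here $|\nabla\varphi|^2\le m/r^2\le1$, and it vanishes for $j\ge2r$. By Lemma 4(i), $c_Tq\le Q(F,j)\le C_Tq$ whenever $g(F)\ne0$ and $0\le j\le2r$. Consequently,
$$c_T\kappa\le Q(h^2)\le C_T\kappa,\qquad Q(h\ne0)\le C_T\kappa,\qquad \mathrm{Ent}_Q(h^2)\le C_T\kappa(\mathcal D(g)+1).$$
The second inequality in (2) now bounds $\log(1/\kappa)$.

By Lemma 4(ii), $\kappa\le C$, and so $Q(h^2)\le C_T$. Apply (3) to $h^2$. On its left side keep only the terms with $r/2\le j\le3r/2$, where $\varphi\ge1/2$. This gives
$$c_T\,\kappa\;\pi\big(g^2\log_+(g^2/C_T)\big)\le C_T\kappa(\mathcal D(g)+1).$$
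Dividing by $\kappa$ bounds $\pi(g^2\log g^2)=\mathrm{Ent}_\pi(g^2)$. $\square$

**Splitting a function.** We cut a general function into pieces to which (c) or Lemma 6 applies, with a separate fugacity for each piece. The cutting is a discrete form of the IMS localization formula (see [18]).

**Lemma 7.** *For all $g$,*
$$\mathrm{Ent}_\pi(g^2)\le C\big(\mathcal D(g)+\pi(g^2)\big). \tag{8}$$
*Moreover, there is $\lambda_0\in I$ such that*
$$\pi\big(|\lambda_0a/k-1|\big)\le C/r, \tag{9}$$
*and such that, for each fixed $R\ge0$, the fugacity $\lambda_R=\lambda_0(1+R/r)$ lies in $I$ and has $\kappa(\lambda_R)\ge c_R$.*

*Proof.* For $i\ge0$ let
$$\chi_i(F)=\cos\Big(\frac{\pi\,(a(F)-ir)}{2r}\Big)\quad\text{if }|a(F)-ir|\le r,$$
and let $\chi_i(F)=0$ otherwise. (Inside the cosine, $\pi$ is the usual constant.) Then $\sum_i\chi_i^2=1$. Neighbors $F,F'$ have $|a(F)-a(F')|\le K$, and therefore $\sum_i(\chi_i(F)-\chi_i(F'))^2\le3K^2/m$.

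Put $g_i=\chi_ig$. We have the identity
$$\sum_i(g_i(F)-g_i(F'))^2=(g(F)-g(F'))^2+g(F)g(F')\sum_i(\chi_i(F)-\chi_i(F'))^2.$$
For each $F$, the weights $1/a(F\cap F')$ of its neighbors sum to at most $k\le m$. Using $g(F)g(F')\le(g(F)^2+g(F')^2)/2$, we get
$$\sum_i\mathcal D(g_i)\le\mathcal D(g)+2K^2\pi(g^2). \tag{10}$$

Discard the indices with $\chi_i\equiv0$. Call $i$ *low* if $\lambda_*(i+1)r\le k$. For such $i$, the function $g_i$ is supported on jammed states, and (c) gives
$$\mathrm{Ent}_\pi(g_i^2)\le\pi(g_i^2)\log|\Omega_k|\le m\,\pi(g_i^2)\le K\mathcal D(g_i).$$

If $i$ is not low, then $m/(2K^2)\le ir\le2m$. The fugacity $\lambda=k/(ir)$ then satisfies
$$\frac1{2K}\le\lambda\le\lambda_*\Big(1+\frac1i\Big)\le\lambda_*+\frac1{2K}.$$
On the support of $\chi_i$ we have $|u-1|\le1/i\le8K^2/r$. Lemma 6, after rescaling, gives $\mathrm{Ent}_\pi(g_i^2)\le C(\mathcal D(g_i)+\pi(g_i^2))$. Subadditivity of entropy and (10) prove (8).

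Next apply (10) to $g=1$. Some index $i$ has $\mathcal D(\chi_i)\le2K^2\pi(\chi_i^2)$. By (c), this index is not low once $m>2K^3$. Set $\lambda_0=k/(ir)$. For large $m$ we have $\lambda_R\in I$, and $|\lambda_Ra/k-1|\le(8K^2+2R)/r$ on the support of $\chi_i$. Lemma 6, applied to the normalized $\chi_i$, gives $\kappa(\lambda_R)\ge c_R$. Taking $R=0$ and using Lemma 4(ii) gives (9). $\square$

**Bounding the spectral gap.** We still have to remove the term $\pi(g^2)$ from (8). In Lemma 6 it came from cutting off the lifted function near $|X|=k$. Raising the fugacity slightly moves most of the mass of the lifted function away from this boundary.

**Lemma 8.** *For all $g$, $\mathrm{Var}_\pi(g)\le C\,\mathcal D(g)$.*

*Proof.* Let $\xi$ be the minimum of $\mathcal D(f)/\mathrm{Var}_\pi(f)$ over nonconstant $f$. We need a lower bound on $\xi$, so assume $\xi<1$.

Let $f$ be a minimizer with mean zero. It is an eigenfunction, so its positive part satisfies $\mathcal D(f_+)\le\mathcal D(f_+,f)=\xi\,\pi(f_+^2)$, where $\mathcal D(\cdot,\cdot)$ is the associated bilinear form. The same holds for its negative part $f_-$. Normalize both parts so that $\pi(f_\pm^2)=1$.

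By (8) and (3), $\pi(f_\pm^2\log_+f_\pm^2)\le C$. Hence there is a constant $B\ge1$ with $\pi(f_\pm^2\mathbf 1_{f_\pm>B})\le1/2$. The functions $g_\pm=\min(f_\pm/B,1)$ have disjoint supports, take values in $[0,1]$, and satisfy
$$\mathcal D(g_\pm)\le\xi,\qquad \pi(g_\pm^2)\ge 2c_0,\qquad\text{where } c_0=1/(4B^2).$$
By (9) and Markov's inequality, there is a constant $R_0$ such that the set $W=\{|\lambda_0a/k-1|\le R_0/r\}$ has $\pi(W)\ge1-c_0$. Thus $\pi(g_\pm^2\mathbf 1_W)\ge c_0$.

We will choose first $R\ge2R_0+2$ and then $T$. Work at fugacity $\lambda=\lambda_R$. Since $g_+$ and $g_-$ have disjoint supports, one of them, call it $g$, satisfies $Q(g(F)\ne0)\le1/2$. For $j=|X|-k\ge0$ define
$$\psi(X)=\Big(1-\frac{j+(a(X)-k/\lambda)_+}{Tr}\Big)_+,\qquad \varphi(X)=\min(1,j/r)\,\psi(X),$$
and let $\varphi=0$ for $j<0$. Put $h=\varphi(X)g(F)$.

If $h\ne0$, then $j\le Tr$ and $a(F)\le k/\lambda+(K+1)Tr$, so $u(F)\le1+CT/r$. Lemma 5 and (2) give
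$$(\log2)\,Q(h^2)\le C_T\kappa\xi+C\,Q\big(g(F)^2|\nabla\varphi|^2(X)\big). \tag{11}$$

Adding one element changes $\psi$ by at most $2K/(Tr)$. Therefore
$$|\nabla\varphi|^2(X)\le2\psi(X)^2\mathbf 1_{j<r}+C/T^2,$$
and $|\psi(X)-\psi(F)|\le6K/T$ whenever $F\subseteq X$ and $j\le3r$.

Define $U(F)=u(F)^r$ and $M=\pi(g^2\psi^2U^2\mathbf 1_{U\ge1})^{1/2}$. The upper bound in Lemma 4(i), followed by Cauchy–Schwarz, gives
$$Q\big(g(F)^2|\nabla\varphi|^2(X)\big)\le C\kappa\,\pi\big(g^2\psi^2\max(1,U)\big)+\frac C{T^2}\le C\kappa(1+M)+\frac C{T^2}.$$
The lower bound in Lemma 4(i), applied for $2r\le j<3r$, gives
$$Q(h^2)\ge c\,\kappa M^2-C/T^2.$$
Substituting both estimates into (11) and using $\kappa\ge c_R$, we obtain
$$M^2\le C_1(1+M)+\frac{C_1}{c_RT^2}+C_T\,\xi, \tag{12}$$
where $C_1$ depends on neither $R$ nor $T$.

On $W$ we have $u\ge(1-R_0/r)(1+R/r)\ge1+(R-R_0-1)/r$, and hence $U\ge R/2\ge1$. On $W$ we also have $a-k/\lambda\le C_Rr$, so $\psi\ge1/2$ there once $T$ is large in terms of $R$. For such $T$,
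$$M^2\ge c_0R^2/16.$$
Choose $R$ so large that this bound forces $M^2\ge C_1(1+M)+2$. Then choose $T$ large enough that, in addition, $C_1/(c_RT^2)\le1$. Now (12) gives $\xi\ge1/C_T$. $\square$

Applying (8) to $g-\pi(g)$, and then using (4) and Lemma 8, yields $\mathrm{Ent}_\pi(g^2)\le C\mathcal D(g)$. This proves Theorem 4.

*Remark.* Theorem 4 also recovers the main result of [10] for sets of linear size. Consider independent sets in an $m$-vertex graph with degrees at most $\Delta$, where $\Delta\ge3$, and let $\lambda_c$ be the tree uniqueness threshold. Here $a(F)\ge m-(\Delta+1)k$. If $k/m\le(1-\varepsilon)\lambda_c/(1+(\Delta+1)\lambda_c)$, then no state is jammed for $\lambda_*=(1-\varepsilon/2)\lambda_c$. Condition (b) holds for large $K$ by [6].

### 3.4 Bounding the Mixing Time

**Proof of Theorem 2.** Delete all edges with an end of capacity zero, which does not change the chain. Let $m$ be the number of remaining edges. Every matching is now a $b$-matching, so $\nu\ge m/(2\Delta)$.

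*Case 1: $k\ge m/(10\Delta)$.* Lemma 2 applies with $\gamma=\varepsilon/(2\Delta)$. Put $\lambda_*=2C_0$ and $K=\max(2C_0,10\Delta)$. Jammed states have $a\le m/(2C_0)$, so Lemma 2 gives (c). Conditions (a) and (b) follow from (1) and (5).

If $m\ge m_0$, Theorem 4 and Lemma 1 give the claimed bound, since $m\le10\Delta k$. For $m<m_0$ there are only finitely many chains up to isomorphism. Each is aperiodic, and irreducible by Lemma 3, so enlarging the constant covers them.

*Case 2: $k<m/(10\Delta)$.* We use the path coupling argument of Bubley and Dyer [2], with the graph distance defined by the neighbor relation. For any states $F,F'$, we can greedily find a matching of size $k$ that avoids all vertices of $F\cup F'$. Both states reach it in $k$ exchanges, so the diameter is at most $2k$.

Let $F,F'$ be neighbors. With probability $1/k$ both copies delete the edge in which they differ, and they coalesce. Otherwise they delete a common edge. The two sets of free edges then have size at least $m-2\Delta k\ge8\Delta k$, and each has at most $2\Delta$ members outside the other. So the copies can insert the same edge except with probability at most $1/(4k)$. They are then at distance one if the inserted edges agree, and at distance at most three otherwise. The expected distance is at most
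$$(1-1/k)\big(1+1/(2k)\big)\le1-1/(2k).$$
Hence $\tau(\delta)\le\lceil2k\log(2k/\delta)\rceil$. $\square$

**Proof of Theorem 1.** Under complementation, the chain becomes the down-up walk on $b$-matchings with $b(v)=\deg_G(v)-1$ and $k=|E|-s$. Here $\nu=|E|-\rho\le\Delta n/2\le\Delta\rho$. Thus $k\le\nu-\varepsilon\rho\le(1-\varepsilon/\Delta)\nu$, and Theorem 2 applies. $\square$

**Proof of Theorem 3.** Take $N$ disjoint paths with $2L+1$ edges each. Then $\nu=(L+1)N$ and $k=LN$. Start from the matching consisting of the even-numbered edges of every path. It has no free edge.

As long as there is no free edge, every change of state is a slide, which moves one unmatched vertex two positions along its path. The two unmatched vertices of a path start at distance $2L+1$. So a free edge appears only after some path has undergone at least $L$ slides.

Until then, each step picks both of its edges from a given path with probability $1/N^2$. The probability that a free edge appears within $t$ steps is therefore at most $N\binom tLN^{-2L}$. For $t\le N^{2-1/L}/2$ this is at most $1/4$.

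On the other hand, these instances fall under Case 1 above, so (9) gives $\pi(a=0)\le C/\sqrt m$, which tends to zero. For large $N$, the distance from stationarity thus exceeds $1/2$ at all times $t\le N^{2-1/L}/2$. $\square$
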